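# Every Regret Exponent below One Half Occurs in Online Optimization over Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

On every Hadamard manifold, Lipschitz geodesically convex losses can force regret of order $\sqrt T$. We show that this universal lower bound fails when the Hadamard condition is weakened to uniqueness of geodesics. For every $n\ge5$ and $\alpha\in(0,1/2)$, we construct a complete, simply connected $n$-manifold without conjugate points and a compact geodesically convex subset with nonempty interior. On this subset, the full-information minimax regret over all 1-Lipschitz geodesically convex losses is $\Theta(T^\alpha)$. The rates $\Theta(\log T)$ and $0$ also occur. If closed geodesics are allowed, the same rates occur in every dimension $n\ge3$ with arbitrarily small curvature. Both results come from a realization theorem: online linear optimization with nonnegative loss vectors, over any compact convex set, has exactly the minimax regret of a Riemannian problem with no restriction on the losses beyond convexity and the Lipschitz bound. Conversely, on any compact geodesically convex set with more than one point, the minimax regret is either identically zero or $\Omega(\log T)$, and it is $\Omega(\sqrt T)$ if some loss has a unique minimizer. Implied constants depend on the feasible set.

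**Keywords:** Online optimization, Riemannian manifolds, Minimax regret, Conjugate points, Warped products

## 1. Introduction

In Euclidean online convex optimization, the optimal regret against Lipschitz losses has order $\sqrt T$ on every compact convex set with more than one point (Zinkevich, 2003; Abernethy et al., 2008). Faster rates require a further assumption on the losses, such as strong convexity.

We ask whether the same holds in Riemannian online convex optimization (R-OCO). Let $\mathcal K$ be a compact geodesically convex (g-convex) subset of a complete Riemannian manifold $\mathcal M$. In round $t$, a learner picks $x_t\in\mathcal K$ and is then shown a 1-Lipschitz g-convex function $\mathbf f_t:\mathcal K\to\mathbb R$. Its regret is

$$\mathsf{Reg}(T)=\sum_{t=1}^T\mathbf f_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^T\mathbf f_t(x).$$

Wang et al. (2023) proved an $\mathcal O(\sqrt T)$ bound for Riemannian online gradient descent on Hadamard manifolds. They matched it with a lower bound valid on *every* Hadamard manifold, using two opposite Busemann functions (their Theorem 7). They extended the upper bound to positive curvature under a diameter condition (their Assumption 20 and Theorem 23), but gave no lower bound there. They also recalled that a closed manifold carries only constant g-convex functions, in which case the regret is zero.

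These facts suggest that the minimax regret is always either zero or of order $\sqrt T$, and that uniqueness of geodesics rules out the first case. Both suggestions are false.

**Contribution** Our results concern full-information feedback.

- We prove a realization theorem (Theorem 9). For every compact convex $A\subset\mathbb R^m$, we construct an R-OCO problem whose minimax regret, at every horizon, equals that of online linear optimization over $A$ with nonnegative loss vectors.
- We obtain the rates $0$, $\Theta(\log T)$ and $\Theta(T^\alpha)$, for every $\alpha\in(0,1/2)$, in two settings. The first is complete simply connected manifolds without conjugate points, of any dimension $n\ge5$ (Theorem 11). The second is almost flat metrics on $\mathbb R^{n-1}\times\mathbb S^1$, $n\ge3$ (Theorem 12). The feasible sets have nonempty interior.
- We prove two lower bounds on arbitrary manifolds. On a set with more than one point, the $\Omega(\sqrt T)$ bound persists if some loss has a unique minimizer (Theorem 1). In general, the minimax regret is zero or $\Omega(\log T)$ (Theorem 3), and our examples show that this gap is sharp.

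In particular, uniqueness of geodesics and the diameter condition of Wang et al. together force regret $\Omega(\sqrt T)$, while neither does alone.

**Related Work** Wang and Shi (2026) survey R-OCO. Work on Hadamard manifolds includes dynamic regret bounds with a minimax lower bound (Hu et al., 2023) and curvature-independent bounds for horospherically convex losses (Sahinoglu and Shahrampour, 2025). Offline lower bounds show that negative curvature increases query complexity (Criscitiello and Boumal, 2023; Criscitiello, 2026; Wu et al., 2026). At the other extreme, finite volume excludes nonconstant convex functions (Yau, 1974). We know of no earlier Riemannian example in which the full class of Lipschitz g-convex losses has unbounded minimax regret of order $o(\sqrt T)$.

In Euclidean space, curved feasible sets give fast rates when the loss gradients are assumed not to cancel (Huang et al., 2017; Kerdreux et al., 2021; Tsuchiya and Ito, 2024). The linear games in Lemma 10 are instances of this known effect. Our contribution is a metric that imposes the required non-cancellation on every g-convex loss. The averaging argument behind Theorem 3 follows a classical method for prediction games (Haussler et al., 1998).

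On the geometric side, we use warped products (Bishop and O'Neill, 1969) and the extension theorem of Chen et al. (2023). Bangert and Röttgen (2012) constructed a nontrapping ball with no strictly convex function. Amar (2026) and Lam (2026) recently constructed simple manifolds with no convex foliation, Amar in every dimension at least three. One ingredient of our construction, Lemma 5, is an example of this kind. We prove it because we need specific local properties, and we do not claim the existence of such manifolds as new.

Table 1 compares the settings.

| Setting | Minimax regret | Source |
|---|---|---|
| Ball in a Hadamard manifold | $\Theta(\sqrt T)$ | Wang et al. (2023) |
| Unique geodesics and the diameter condition | $\Omega(\sqrt T)$ | Corollary 2 |
| Simply connected, no conjugate points, $n\ge5$ | $0$, $\Theta(\log T)$ and every $\Theta(T^\alpha)$ occur | Theorem 11 |
| Arbitrarily small curvature, $n\ge3$ | $0$, $\Theta(\log T)$ and every $\Theta(T^\alpha)$ occur | Theorem 12 |
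| Any compact g-convex set | $0$ or $\Omega(\log T)$ | Theorem 3 |

*Table 1: Dependence on $T$ for Lipschitz g-convex losses on a set with more than one point. Here $n=\dim\mathcal M$ and $0<\alpha<1/2$.*

## 2. Preliminaries

This section fixes the geometric notions and the two online games that we compare.

**Riemannian manifolds** All manifolds are smooth and connected. A subset $\mathcal K$ of a complete manifold is *g-convex* if any two of its points are joined by a minimizing geodesic lying in $\mathcal K$. It is *totally convex* if it contains every geodesic segment with endpoints in $\mathcal K$. Feasible sets are nonempty, compact and g-convex, and $D$ denotes their diameter.

In a complete simply connected manifold without conjugate points, any two points are joined by exactly one geodesic. Hadamard manifolds form a subclass.

We call a compact set *tame* if the geodesic segments contained in it have bounded length and none has conjugate endpoints. A *simple ball* is a tame domain that is diffeomorphic to a closed ball and has strictly convex boundary.

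**Function Classes** A function on a set is *g-convex* if it is convex along every geodesic segment contained in that set. We write $\mathcal F(\mathcal K)$ for the 1-Lipschitz g-convex functions on $\mathcal K$. A local minimizer of such a function is a global minimizer.

**Minimax regret** Define

$$\mathsf V_T(\mathcal K)=\inf_{\text{learner}}\ \sup_{\mathbf f_1,\dots,\mathbf f_T\in\mathcal F(\mathcal K)}\mathbb E[\mathsf{Reg}(T)].$$

The learner may be randomized. The learners that we construct are deterministic, so their guarantees also hold against adaptive adversaries.

Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,\dots,1)$. Let $\mathcal W=\{w\in\mathbb R^m:w\ge0,\ \|w\|\le1\}$. For a nonempty compact convex $A\subset\mathbb R^m$, define

$$\mathsf L_T(A)=\inf_{\text{learner}}\ \sup_{w_1,\dots,w_T\in\mathcal W}\ \max_{a\in A}\sum_{t=1}^T\langle w_t,a_t-a\rangle,$$

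where $a_t\in A$ is a deterministic function of $w_1,\dots,w_{t-1}$.

**Warped products** Let $(\mathcal N,g_{\mathcal N})$ be complete and let $h\ge1$ be smooth on $\mathbb R^m$. The metric

$$g_h=\|db\|^2+h(b)^2g_{\mathcal N},\qquad (b,z)\in\mathbb R^m\times\mathcal N,$$

is complete. Its geodesics are the curves $(y(t),\sigma(s(t)))$, where $\sigma$ is a unit-speed geodesic of $\mathcal N$ and, for a constant $J\ge0$,

$$\ddot y=J^2h(y)^{-3}\nabla h(y),\qquad \dot s=J\,h(y)^{-2}.\tag{1}$$

Taking $J=0$ shows that straight lines in $\mathbb R^m\times\{z\}$ are geodesics.

## 3. Regret Lower Bounds on General Manifolds

We first establish what remains of the universal lower bound when there is no curvature assumption.

**Theorem 1 (Square-root Bound)** *Suppose that $\mathcal K$ has more than one point and that some function in $\mathcal F(\mathcal K)$ has a unique minimizer. Then there is $c>0$ such that $\mathsf V_T(\mathcal K)\ge c\sqrt T$ for all $T\ge1$.*

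**Corollary 2** *Suppose that $\mathcal K$ has more than one point and that any two of its points are joined by only one minimizing geodesic of $\mathcal M$. If the sectional curvature is at most $\bar\kappa>0$ and $D<\pi/(2\sqrt{\bar\kappa})$, then $\mathsf V_T(\mathcal K)=\Omega(\sqrt T)$.*

**Theorem 3 (Logarithmic Gap)** *If the functions in $\mathcal F(\mathcal K)$ have a common minimizer, then $\mathsf V_T(\mathcal K)=0$ for all $T$. Otherwise there is $c>0$ such that*

$$\mathsf V_T(\mathcal K)\ge c\log T-D/4\qquad\text{for all }T\ge1.$$

The proofs are in Appendix B. Theorem 1 applies to every domain with a smooth strictly convex function. Among compact domains with strictly convex boundary, these include nontrapping surfaces, domains of nonnegative curvature, and simply connected domains without focal points (Paternain et al., 2019, Lemmas 2.1 and 2.2). An example with a faster rate must avoid all these classes.

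## 4. R-OCO with Prescribed Minimax Regret

In this section we turn a convex set $A$ into an R-OCO problem. We construct the manifold, describe its g-convex functions, and then compute the minimax regret.

### 4.1 Construction of the Manifold

By Theorem 1, no loss may have a unique minimizer. We arrange this with a fiber on part of which all convex functions are constant.

**Definition 4** *A rigid fiber is a complete manifold $\mathcal N$ with nonempty subsets $\mathcal C\subset\mathcal U\subset\Sigma$, where $\mathcal C$ is compact, $\mathcal U$ is open, and $\Sigma$ is compact and totally convex, such that:*

*(R1) every upper semicontinuous g-convex function $\mathcal U\to\mathbb R$ is constant;*

*(R2) every point of $\mathcal C$ is the midpoint of a nonconstant geodesic segment contained in $\mathcal C$.*

The circle is a rigid fiber, with $\mathcal C=\mathcal U=\Sigma=\mathbb S^1$. The next lemma, proved in Appendix D, gives one with no closed geodesics in $\Sigma$.

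**Lemma 5** *There is a complete metric on $\mathbb R^3$ that makes it a rigid fiber, in which $\Sigma$ is a coordinate ball centered at the origin and is a simple ball.*

Fix a nonempty compact convex $A\subset\mathbb R^m$ and a number $R>\max_{a\in A}\langle\mathbf 1,a\rangle$. Put

$$A^+=A+\mathbb R^m_{\ge0},\qquad Q=\{b\in A^+:\langle\mathbf 1,b\rangle\le R\},\qquad P=A\cap\partial A^+.$$

The set $Q$ is compact and convex. For $p\in P$ and small $r>0$, we have $p+r\mathbf 1\in\operatorname{int}Q$. Moreover,

$$\text{for every }b\in A^+\text{ there is }p\in P\text{ with }p\le b.\tag{2}$$

Indeed, a minimizer of $\langle\mathbf 1,a\rangle$ over $\{a\in A:a\le b\}$ cannot lie in $\operatorname{int}A^+$.

**Lemma 6** *There is a smooth function $h_0:\mathbb R^m\to[0,1]$, with bounded derivatives of each order, such that:*

*(i) $\nabla h_0\ge0$ everywhere, and $h_0=0$ outside $\operatorname{int}A^+$;*

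*(ii) for every $p\in P$ and every unit vector $e\ge0$, there are points $b_j\in\operatorname{int}Q$ with $b_j\to p$, $\nabla h_0(b_j)\ne0$ and $\nabla h_0(b_j)/\|\nabla h_0(b_j)\|\to e$.*

Given a rigid fiber and $\delta\in(0,1]$, define

$$h=1+\delta h_0,\qquad \mathcal M=(\mathbb R^m\times\mathcal N,g_h),\qquad \mathcal K=Q\times\Sigma.\tag{3}$$

**Lemma 7** *The set $\mathcal K$ is compact and totally convex, and has nonempty interior. For every $w\in\mathcal W$, the function $\ell_w(b,z)=\langle w,b\rangle$ is smooth, 1-Lipschitz and g-convex on all of $\mathcal M$.*

### 4.2 Constraints from Geometry

By (1), a geodesic that starts tangent to a fiber accelerates in the direction $\nabla h$. A g-convex function of $b$ alone therefore cannot decrease in that direction. Near $P$, the gradient of $h$ comes arbitrarily close to every nonnegative direction, although its length tends to zero. The next lemma shows that this constrains all g-convex functions, including nonsmooth ones that depend on $z$.

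Fix a point $z_0\in\mathcal U$.

**Lemma 8** *Let $\mathcal K$ be given by (3), and let $\mathbf f\in\mathcal F(\mathcal K)$.*

*(i) For every $p\in P$ there is $w\in\mathcal W$ such that*

$$\mathbf f(b,z)\ge\mathbf f(p,z_0)+\langle w,b-p\rangle\qquad\text{for all }(b,z)\in Q\times\mathcal U.\tag{4}$$

*(ii) The minimum of $\mathbf f$ over $\mathcal K$ is attained on $P\times\{z_0\}$.*

### 4.3 Algorithm and Minimax Regret

Lemma 8 lets any learner for the linear game act on $\mathcal K$.

> **Algorithm 1: Reduction to a Linear Game**
>
> **Input:** a learner $\mathcal A$ for the linear game on $A$.
>
> **for** $t=1$ to $T$ **do**
> 1. Receive $a_t\in A$ from $\mathcal A$, and choose $p_t\in P$ with $p_t\le a_t$.
> 2. Play $x_t=(p_t,z_0)$ and observe $\mathbf f_t$.
> 3. Choose $w_t\in\mathcal W$ satisfying (4) for $\mathbf f_t$ and $p_t$, and pass it to $\mathcal A$.
>
> **end**

**Theorem 9 (Realization)** *For every nonempty compact convex $A\subset\mathbb R^m$, every rigid fiber and every $\delta\in(0,1]$, the set $\mathcal K$ in (3) satisfies*

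$$\mathsf V_T(\mathcal K)=\mathsf L_T(A)\qquad\text{for all }T\ge1.$$

*The regret of Algorithm 1 is at most that of $\mathcal A$. The lower bound already holds for the smooth, globally g-convex losses $\ell_w$.*

The proofs of Lemmas 6–8 and Theorem 9 are in Appendix C.

## 5. Regret Rates in Non-Hadamard Cases

We now choose the set $A$ and the fiber. For $q\ge2$, let

$$A_q=\{(y+s,\ y-s):\ |s|^q/q\le y\le1/q\}\subset\mathbb R^2,\qquad \alpha(q)=\frac{q-2}{2(q-1)}.$$

As $q$ ranges over $(2,\infty)$, the exponent $\alpha(q)$ ranges over $(0,1/2)$.

**Lemma 10** *We have $\mathsf L_T(A_2)=\Theta(\log T)$, and $\mathsf L_T(A_q)=\Theta(T^{\alpha(q)})$ for $q>2$.*

With the fiber of Lemma 5, the metric outside a neighborhood of $\mathcal K$ can be replaced so that no conjugate points remain.

**Theorem 11 (No Conjugate Points)** *For every nonempty compact convex $A\subset\mathbb R^m$, there is a complete, simply connected $(m+3)$-manifold of bounded curvature and without conjugate points that contains a compact g-convex set $\mathcal K$ with nonempty interior and $\mathsf V_T(\mathcal K)=\mathsf L_T(A)$ for all $T$.*

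*Among such manifolds and sets, the following rates occur:*

*(i) $\mathsf V_T=\Theta(T^\alpha)$, for every $\alpha\in(0,1/2)$, in every dimension $n\ge5$;*

*(ii) $\mathsf V_T=\Theta(\log T)$, in every dimension $n\ge5$;*

*(iii) $\mathsf V_T=0$ for all $T$, in every dimension $n\ge3$.*

In Theorem 11 the losses are functions on $\mathcal K$, as in the definition of R-OCO. We do not assert that they extend convexly to the new ambient manifold.

**Theorem 12 (Almost Flat Metrics)** *Fix $n\ge3$, $\varepsilon>0$, and one of the rates $0$, $\Theta(\log T)$, or $\Theta(T^\alpha)$ with $0<\alpha<1/2$. There is a complete metric on $\mathbb R^{n-1}\times\mathbb S^1$ and a compact totally convex set $\mathcal K$ with nonempty interior such that $\mathsf V_T(\mathcal K)$ has this rate and all sectional curvatures have absolute value at most $\varepsilon/D^2$.*

The proofs of Lemma 10 and Theorems 11 and 12 are in Appendix E.

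For small $\varepsilon$, the sets in Theorem 12 satisfy the diameter condition of Corollary 2. They contain closed geodesics, which a curvature bound does not exclude. Their minimax regret is the same for every $\delta\in(0,1]$. At $\delta=0$ the losses $\pm b_1$ are both g-convex, and the regret is $\Omega(\sqrt T)$. Thus an arbitrarily small smooth perturbation of a flat metric can change the regret exponent.

## 6. Conclusion

The $\Omega(\sqrt T)$ lower bound extends from Hadamard manifolds to every nontrivial feasible set on which some loss has a unique minimizer. It does not extend to all manifolds with unique geodesics. There, every exponent in $(0,1/2)$ occurs, and $\log T$ is the smallest possible nonzero order.

Our manifolds are built for this purpose, and the results do not improve the rates on standard matrix manifolds. We leave open whether intermediate rates occur without conjugate points in dimensions three and four, and whether they occur for real-analytic metrics.

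## Appendix A. Technical Lemmas

We use one extension theorem and one stability property.

**Lemma 13 (Chen et al., 2023, Theorem A; Klingenberg, 1974)** *A simple ball embeds isometrically in a closed Riemannian manifold of the same dimension whose geodesic flow is Anosov. Such a closed manifold has no conjugate points.*

The theorem of Chen et al. covers compact manifolds with strictly convex spherical boundary, no conjugate points, and a hyperbolic trapped set. For a simple ball the trapped set is empty. Since a ball is simply connected, the embedding lifts to the universal cover. This cover is complete and simply connected, has bounded curvature, and has no conjugate points.

**Lemma 14** *Let $S$ be tame for $g$. Let $Z$ be a closed set that every nonconstant geodesic segment in $S$ meets for a set of times of measure zero. Suppose that metrics $g_j$, on a fixed neighborhood of $S$, are bounded in $C^2$, converge to $g$ in $C^1$, and converge in $C^2$ locally uniformly outside $Z$. If $S_j$ are compact and $\sup_{x\in S_j}d(x,S)\to0$, then $S_j$ is tame for $g_j$ for all large $j$.*

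**Proof** The Christoffel symbols converge uniformly. Hence unit-speed $g_j$-geodesic segments in $S_j$ of bounded length have a subsequence converging in $C^1$ to a $g$-geodesic segment in $S$. If $\ell$ bounds the lengths in $S$, it follows that $S_j$ contains no segment of length $\ell+1$ for large $j$.

Suppose that, along a subsequence, $S_j$ contains a segment with conjugate endpoints. The curvatures are uniformly bounded, so Rauch comparison bounds the lengths away from zero. Pass to a subsequence on which the segments and parallel orthonormal frames along them converge.

In these frames the Jacobi equations are $Y''+R_j(t)Y=0$. The matrices $R_j$ are uniformly bounded and converge almost everywhere to the matrix of the limit segment. Take solutions that vanish at both ends and have unit initial derivative. By dominated convergence and Grönwall's inequality, a subsequence converges to a nonzero Jacobi field vanishing at both ends of the limit segment. This contradicts the tameness of $S$. ∎

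Below, $S_T$ denotes a sum of $T$ independent uniform signs. Khinchine's inequality gives $\mathbb E|S_T|\ge\sqrt{T/2}$.

## Appendix B. Proofs of Statements in Section 3

### B.1 Proof of Theorem 1 and Corollary 2

Let $\mathbf f\in\mathcal F(\mathcal K)$ have the unique minimizer $p$, and normalize $\mathbf f(p)=0$. Write $B_r$ for the open ball of radius $r$ about $p$. Choose $r$ so small that $\mathcal K\not\subset B_r$ and that $d(\cdot,x)$ is g-convex on $B_{2r}$ for every $x\in B_r$.

Let $a=\min_{\mathcal K\setminus B_r}\mathbf f$. Then $0<a\le r$, because $\mathcal K$ contains a point at distance $r$ from $p$. Put $\lambda=a/(12r)$. Choose $p'\in\mathcal K\cap B_r$ with $p'\ne p$ and $\mathbf f(p')\le a/4$, and let $\ell=d(p,p')$. For $x\in\{p,p'\}$, define

$$F_x=\max\big\{\mathbf f,\ a/4+\lambda\min\{d(\cdot,x),3r\}\big\}.$$

This function is 1-Lipschitz. The second entry is at most $a/2$, so $F_x=\mathbf f$ outside $B_r$. On $B_{2r}$ the truncation is inactive, so $F_x$ is a maximum of two g-convex functions there. Convexity along a geodesic is a local property, and hence $F_x\in\mathcal F(\mathcal K)$.

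The triangle inequality gives $F_p+F_{p'}\ge a/2+\lambda\ell$ everywhere. The pair $(F_p,F_{p'})$ equals $(a/4,\ a/4+\lambda\ell)$ at $p$, and the two values are exchanged at $p'$.

Draw each loss independently and uniformly from $\{F_p,F_{p'}\}$. Every learner has expected loss at least $a/4+\lambda\ell/2$ per round. The better of $p$ and $p'$ has total loss $T(a/4+\lambda\ell/2)-\lambda\ell|S_T|/2$. Therefore $\mathsf V_T(\mathcal K)\ge\lambda\ell\sqrt{T/8}$.

For the corollary, fix $p\in\mathcal K$. The minimizing geodesic from $p$ to any point of $\mathcal K$ is unique, and it has no conjugate points by Rauch comparison. Thus $\mathcal K$ contains no cut point of $p$. By Hessian comparison, $d(p,\cdot)^2/(2D)$ is g-convex on $\mathcal K$. It is 1-Lipschitz and has a unique minimizer, so Theorem 1 applies. ∎

### B.2 Proof of Theorem 3

If there is a common minimizer, playing it gives regret zero. Constant losses show that $\mathsf V_T\ge0$.

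Otherwise, by compactness, finitely many functions in $\mathcal F(\mathcal K)$ have no common minimizer. Take a smallest such family. Let $F_0$ be one member and let $F_1$ be the average of the others. The others have a common minimizer, so the minimizers of $F_1$ are exactly their common minimizers. Hence $F_0$ and $F_1$ have no common minimizer.

Normalize both minima to zero, so that $0\le F_i\le D$. The function

$$\Phi(\theta)=\min_{\mathcal K}\big(\theta F_1+(1-\theta)F_0\big)$$

is concave and $D$-Lipschitz on $[0,1]$. It vanishes at the endpoints and is positive between them. Put $c=\int_0^1\Phi>0$.

Draw $\theta$ uniformly from $[0,1]$. Given $\theta$, let the losses be independent, equal to $F_1$ with probability $\theta$ and to $F_0$ otherwise. The expected loss of the best fixed point is at most $cT$.

Before round $t$, the number $j$ of occurrences of $F_1$ is uniform on $\{0,\dots,t-1\}$. Given the past, the next loss is $F_1$ with probability $(j+1)/(t+1)$. The expected loss in round $t$ is therefore at least

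$$\frac1t\sum_{j=1}^{t}\Phi\Big(\frac j{t+1}\Big)\ge\frac{t+1}t\Big(c-\frac D{4(t+1)^2}\Big).$$

Here we used the trapezoid rule. With mesh $1/N$, its error is at most $1/(8N^2)$ times the total variation of $\Phi'$, and this variation is at most $2D$. Summing over $t$ gives

$$\mathsf V_T(\mathcal K)\ge\sum_{t=1}^T\Big(\frac ct-\frac D{4t(t+1)}\Big)\ge c\log T-\frac D4.\qquad∎$$

## Appendix C. Proofs of Lemmas 6–8 and Theorem 9

### C.1 Proof of Lemma 6

Choose a sequence $(p_k,e_k)$, with $p_k\in P$ and $e_k$ a unit vector with positive coordinates, such that every pair $(p,e)$ in (ii) is a subsequential limit. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,-1]$, $\chi=1$ on $[1,\infty)$, and $\chi'(0)>0$.

We inductively construct functions $\chi_k$ whose closed supports lie in $\operatorname{int}A^+$. The point $p_k$ lies outside the supports of $\chi_1,\dots,\chi_{k-1}$. Choose $0<r_k<1/k$ so that $b_k=p_k+r_k\mathbf 1$ also lies outside these supports and belongs to $\operatorname{int}Q$. Set

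$$\chi_k(b)=\prod_{i=1}^m\chi\big(\Lambda_ke_{k,i}(b-b_k)_i\big),\qquad \Lambda_k=\frac2{r_k\min_ie_{k,i}}.$$

Its support lies in $\{b:b\ge p_k+r_k\mathbf 1/2\}\subset\operatorname{int}A^+$. Its gradient is nonnegative, and $\nabla\chi_k(b_k)$ is a positive multiple of $e_k$.

Choose $c_k>0$ successively so that

$$c_k\|\chi_k\|_{C^k}\le2^{-k}\min\Big\{1,\ \min_{j<k}c_j\|\nabla\chi_j(b_j)\|\Big\}.$$

Then $h_0=\sum_kc_k\chi_k$ is smooth, takes values in $[0,1]$, has bounded derivatives of each order, and satisfies (i). At $b_k$, the earlier terms have zero gradient. The later terms contribute a vector of norm at most $2^{-k}c_k\|\nabla\chi_k(b_k)\|$. Hence $\nabla h_0(b_k)\ne0$, and its direction differs from $e_k$ by $\mathcal O(2^{-k})$. This proves (ii). ∎

### C.2 Proof of Lemma 7

By (1) and Lemma 6(i), every geodesic has $\ddot y\ge0$. Thus $\ell_w$ is g-convex for $w\ge0$. Its gradient has norm $\|w\|$.

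Consider a geodesic segment with endpoints in $\mathcal K$. Its fiber component traces a geodesic segment with endpoints in $\Sigma$, so it stays in $\Sigma$. The convex function $\langle\mathbf 1,y(t)\rangle$ stays at most $R$.

Suppose that $y$ leaves $A^+$. On a maximal open interval where $y\notin A^+$, we have $\ddot y=0$. So $y$ traces a straight segment with both endpoints in the convex set $A^+$, which is a contradiction. Hence $\mathcal K$ is totally convex. It is compact with nonempty interior because $Q$ and $\Sigma$ are. ∎

### C.3 Proof of Lemma 8

Fix $p\in P$. The function $h_0$ vanishes on the open set $\mathbb R^m\setminus A^+$, whose closure contains $p$. So all derivatives of $h_0$ vanish at $p$, and near $p$,

$$|h(y)-1|+\|\nabla h(y)\|=\mathcal O(\|y-p\|^2).\tag{5}$$

In particular, $\{p\}\times\mathcal N$ is totally geodesic. By (R1), $\mathbf f(p,\cdot)$ is constant on $\mathcal U$. To prove (i), we may assume that this constant is zero. Define

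$$F(b)=\max_{z\in\mathcal C}\mathbf f(b,z),\qquad b\in Q.$$

Each $\mathbf f(\cdot,z)$ is convex and 1-Lipschitz in the Euclidean sense. The same holds for $F$, and $F(p)=0$. We write $F'(b;v)$ for its one-sided directional derivative.

*Step 1: derivatives at $p$ do not depend on $z$.* Fix $b\in\operatorname{int}Q$ and put $v=b-p$. For $z\in\mathcal U$ and $0<\tau\le1$, let

$$\Delta_\tau(z)=\mathbf f(p+\tau v,z)/\tau.$$

These functions are continuous and bounded by $\|v\|$ in absolute value. By convexity they decrease, as $\tau\downarrow0$, to an upper semicontinuous function $\Delta$.

Let $\sigma:[0,\ell]\to\mathcal U$ be a unit-speed geodesic. Let $\gamma_\tau(t)=(y(t),\sigma(s(t)))$ solve (1) with

$$J=1,\qquad y(0)=p+\tau v,\qquad\dot y(0)=0,\qquad s(0)=0.$$

As long as $\|y-p\|\le\tau(\|v\|+1)$, equation (5) gives $\ddot y=\mathcal O(\tau^2)$. For small $\tau$ this condition therefore persists on $[0,\ell]$, and uniformly on that interval,

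$$y(t)=p+\tau v+\mathcal O(\tau^2),\qquad 0\le t-s(t)=\mathcal O(\tau^2).$$

By convexity, $Q$ contains the ball of radius $\tau\operatorname{dist}(b,\partial Q)$ about $p+\tau v$. So $\gamma_\tau$ lies in $\mathcal K$ for small $\tau$.

The function $\mathbf f(\gamma_\tau(t))/\tau$ is then convex in $t$. Since $\mathbf f$ is Lipschitz, it differs from $\Delta_\tau(\sigma(t))$ by $\mathcal O(\tau)$. Letting $\tau\downarrow0$ shows that $\Delta\circ\sigma$ is convex. By (R1), $\Delta$ is constant on $\mathcal U$.

By Dini's theorem, $\Delta_\tau\to\Delta$ uniformly on $\mathcal C$, so this constant equals $F'(p;v)$. Since $\Delta_1\ge\Delta$, we obtain

$$\mathbf f(b,z)\ge F'(p;b-p)\qquad\text{for all }b\in\operatorname{int}Q,\ z\in\mathcal U.\tag{6}$$

*Step 2: $F$ does not decrease along $\nabla h$.* Let $b\in\operatorname{int}Q$, and let $z\in\mathcal C$ attain $F(b)$. By (R2), there is a unit-speed geodesic $\sigma$ with $\sigma(0)=z$ that stays in $\mathcal C$ for small positive and negative times.

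Let $\gamma=(y,\sigma\circ s)$ solve (1) with $J=1$, $y(0)=b$, $\dot y(0)=0$ and $s(0)=0$. For small $|t|$ it lies in $Q\times\mathcal C$, and

$$y(-t)=y(t)=b+\tfrac12t^2h(b)^{-3}\nabla h(b)+o(t^2).$$

Convexity gives

$$F(b)=\mathbf f(\gamma(0))\le\tfrac12\big(\mathbf f(\gamma(t))+\mathbf f(\gamma(-t))\big)\le F(y(t)).$$

Subtracting $F(b)$, dividing by $t^2$ and letting $t\to0$ yields $F'(b;\nabla h(b))\ge0$. Hence $F$ has a subgradient $w$ at $b$ with $\langle w,\nabla h(b)\rangle\ge0$. Since $b$ is an interior point, $\|w\|\le1$.

*Step 3: a nonnegative subgradient at $p$.* Consider the compact convex set

$$G=\{w:\ \|w\|\le1,\ \ F(b)\ge\langle w,b-p\rangle\text{ for all }b\in Q\}.$$

Given a unit vector $e\ge0$, apply Step 2 at the points $b_j$ of Lemma 6(ii). Any limit point $w$ of the resulting subgradients belongs to $G$ and satisfies $\langle w,e\rangle\ge0$. In particular, $G$ is nonempty.

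If $G$ were disjoint from $\mathbb R^m_{\ge0}$, strict separation would give a unit vector $e\ge0$ with $\langle w,e\rangle<0$ for all $w\in G$. We have just excluded this. So there is $w\in G\cap\mathcal W$.

For this $w$ we have $F'(p;b-p)\ge\langle w,b-p\rangle$. Together with (6), this proves (4) for $b\in\operatorname{int}Q$. Continuity extends it to $Q$, which proves (i).

*Step 4: location of the minimum.* Let $p^*$ minimize $\mathbf f(\cdot,z_0)$ over the compact set $P$. Given $(b,z)\in Q\times\mathcal U$, use (2) to choose $p\in P$ with $p\le b$. By (i),

$$\mathbf f(b,z)\ge\mathbf f(p,z_0)\ge\mathbf f(p^*,z_0).$$

The set $Q\times\mathcal U$ is a neighborhood of $(p^*,z_0)$ in $\mathcal K$. So this point is a local minimizer, and hence a global one. ∎

### C.4 Proof of Theorem 9

Run Algorithm 1. Lemma 8(ii), applied to $T^{-1}\sum_t\mathbf f_t$, gives an optimal comparator $(p^*,z_0)$ with $p^*\in P\subset A$. By (4), and since $w_t\ge0$ and $p_t\le a_t$,

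$$\mathsf{Reg}(T)\le\sum_{t=1}^T\langle w_t,p_t-p^*\rangle\le\sum_{t=1}^T\langle w_t,a_t-p^*\rangle.$$

The last sum is at most the regret of $\mathcal A$. Thus $\mathsf V_T(\mathcal K)\le\mathsf L_T(A)$.

Conversely, take any learner on $\mathcal K$ and give it the losses $\ell_{w_t}$. Let $\bar b_t\in Q$ be the expectation of the first component of its decision. This is a deterministic function of $w_1,\dots,w_{t-1}$. Choosing $a_t\in A$ with $a_t\le\bar b_t$ defines a learner for the linear game, whose loss is at most the expected loss of the original learner.

The optimal comparator losses agree, because $\min_Q\langle w,\cdot\rangle=\min_A\langle w,\cdot\rangle$ for $w\ge0$. Thus $\mathsf L_T(A)\le\mathsf V_T(\mathcal K)$. ∎

## Appendix D. Proof of Lemma 5

We start from the Luneburg lens (Luneburg, 1964), whose geodesics are harmonic oscillator orbits and whose unit sphere is totally geodesic. We perturb it so that the sphere keeps a direction of zero normal curvature at each point but traps no geodesic. This use of degenerate convexity is in the spirit of Bangert and Röttgen (2012).

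### D.1 The Perturbed Lens

For $z,\xi\in\mathbb R^3$, and with $e_3$ the third coordinate vector, put

$$u=\|z\|^2-1,\qquad V(z)=\|z\|^2e_3-z_3z+e_3\times z,\qquad\mu=\langle V(z),\xi\rangle,$$

$$H_\epsilon(z,\xi)=\tfrac12\big(\|\xi\|^2+\|z\|^2-\epsilon u\mu^2\big).$$

For small $\epsilon\ge0$, the quadratic form $(\|\xi\|^2-\epsilon u\mu^2)/(2-\|z\|^2)$ is dual to a Riemannian metric $g^\epsilon$ on $\{u<1/2\}$. The unit cotangent bundle of this metric is $\{H_\epsilon=1\}$. So the Hamiltonian trajectories at energy 1 are its geodesics, up to a smooth change of time. We use Hamiltonian time in D.1 and D.2.

Since $\langle V(z),z\rangle=0$, Hamilton's equations give $\dot u=2\langle z,\xi\rangle$. Differentiating again and using $H_\epsilon=1$, we find

$$\ddot u+4u=2\epsilon E,\qquad E=\|z\|^2\mu^2+u\mu\,\langle DV(z)z,\xi\rangle.\tag{7}$$

Consequently,

$$u(t)=u(0)\cos2t+\tfrac12\dot u(0)\sin2t+\epsilon I(t),\qquad I(t)=\int_0^t\sin\big(2(t-s)\big)E(s)\,ds.\tag{8}$$

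For $\epsilon=0$ the trajectories are $z(t)=z(0)\cos t+\xi(0)\sin t$. Those with $u\equiv0$ are unit-speed great circles. On such a circle, $E=\mu^2$ and

$$\mu=\dot z_3+\langle e_3,z\times\dot z\rangle.$$

This is a sinusoid plus a constant. The sinusoid vanishes identically only on the equator, where the constant is $\pm1$. Thus $\mu$ never vanishes on an interval. By compactness, there is $c>0$ such that

$$I(\pi/2)\ge2c\quad\text{on every unit-speed great circle}.\tag{9}$$

### D.2 Tameness of the Unit Ball

We show that $B=\{u\le0\}$ is tame for $g^\epsilon$ when $\epsilon>0$ is small.

*Bounded lengths.* Suppose that, for a sequence $\epsilon\downarrow0$, some trajectory has $u\le0$ on $[0,\pi]$. A subsequence converges to an unperturbed trajectory. By (8), its function $u$ is a sinusoid that is nonpositive over a full period, so $u\equiv0$. By (9), the approximating trajectories eventually satisfy

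$$u(0)+u(\pi/2)=\epsilon I(\pi/2)>0,$$

a contradiction. So for small $\epsilon>0$, geodesic segments in $B$ have bounded length.

*Conjugate points.* Every nonconstant segment in $B$ extends backward, within $B$, to the unit sphere. Consider a trajectory that starts there with $\dot u(0)\le0$. Then $\|\xi(0)\|=1$, and $a=-\langle z(0),\xi(0)\rangle$ lies in $[0,1]$. Equation (8) becomes

$$u(t)=-a\sin2t+\epsilon I(t).$$

For small $\epsilon$, the trajectory stays in $\{u<1/2\}$ up to time $\pi/2+1/10$.

Points conjugate to $z(0)$ correspond to zeros of the Jacobian determinant $\mathcal J$ of the map $(t,\xi(0))\mapsto z(t)$, where $t>0$ and $\xi(0)\in\mathbb S^2$. For $\epsilon=0$,

$$\mathcal J=\sin^2t\,\langle\dot z(t),\xi(0)\rangle=\sin^2t\,(\cos t+a\sin t).$$

For every $\epsilon$, the two derivatives of $z(t)$ with respect to $\xi(0)$ vanish at $t=0$. Hence $\mathcal J/\sin^2t$ extends smoothly to $t=0$, jointly in all parameters. There is thus a constant $C\ge1$ with

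$$\big|\mathcal J/\sin^2t-(\cos t+a\sin t)\big|\le C\epsilon\qquad\text{for }0<t\le\pi/2+1/10.\tag{10}$$

By (9) and continuity, there is $a_0\in(0,c/(8C))$ such that $I(t)\ge c$ whenever $a\le a_0$ and both $\epsilon$ and $|t-\pi/2|$ are small enough. We distinguish two cases, taking $\epsilon$ small in each.

- If $a\le a_0$, put $t_*=\pi/2-2C\epsilon$. On $(0,t_*]$ we have $\cos t\ge\sin(2C\epsilon)>C\epsilon$, so $\mathcal J>0$ by (10). Also $u(t_*)\ge-4aC\epsilon+c\epsilon>0$.
- If $a>a_0$, put $t_*=\pi/2+\tau$, where $\tau\in(0,1/10)$ is fixed and $\tan\tau<a_0$. The function $\cos t+a_0\sin t$ has a positive minimum on $[0,t_*]$, so $\mathcal J>0$ on $(0,t_*]$. Also $u(t_*)\ge a_0\sin2\tau-\mathcal O(\epsilon)>0$.

In both cases the trajectory leaves $B$ before reaching a point conjugate to $z(0)$. Its index form is therefore positive definite up to the exit, and no subsegment has conjugate endpoints. Thus $B$ is tame. We fix such an $\epsilon>0$.

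Since $H_\epsilon$ is a polynomial, $u(t)$ is real-analytic. It cannot vanish identically, because no trajectory stays in $B$. So each nonconstant geodesic segment in $B$ meets the unit sphere only finitely many times.

### D.3 A Convex Boundary

Where $u=\dot u=0$, equation (7) gives $\ddot u=2\epsilon\mu^2\ge0$. Hence $\nabla^2u(X,X)\ge0$ for vectors $X$ tangent to the unit sphere. By smoothness, there are $c_1,C_1>0$ such that, for $0\le u\le1/4$ and $du(X)=0$,

$$\nabla^2u(X,X)\ge-C_1u\|X\|^2,\qquad\|\nabla u\|^2\ge c_1.$$

Norms and derivatives here refer to $g^\epsilon$. Multiplying a metric by $e^{2\psi(u)}$ changes this tangential Hessian to

$$\nabla^2u(X,X)+\psi'(u)\|\nabla u\|^2\|X\|^2.\tag{11}$$

Choose a smooth nondecreasing $\Psi$ that is zero on $(-\infty,1]$, constant on $[3,\infty)$, and satisfies $c_1\Psi'(2)>2C_1$. Take $\psi(u)=\eta^2\Psi(u/\eta)$. By (11), the ball $\Sigma=\{u\le2\eta\}$ has strictly convex boundary in the metric $e^{2\psi(u)}g^\epsilon$.

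As $\eta\downarrow0$, these metrics satisfy the hypotheses of Lemma 14, with $S=B$ and $Z$ the unit sphere. So $\Sigma$ is a simple ball for some small $\eta>0$, which we fix.

Extend the metric from a neighborhood of $\Sigma$ to a complete metric on $\mathbb R^3$. Then multiply it by $e^{2\psi_1(u)}$, where $\psi_1\ge0$ vanishes near $\Sigma$. By (11), we can choose $\psi_1'$ so large that every level sphere with $u\ge2\eta$ is strictly convex. The resulting metric is still complete. Along a nonconstant geodesic, $u$ has no interior maximum above $2\eta$, so $\Sigma$ is totally convex.

### D.4 Rigidity

Put $\mathcal U=\{u<\eta\}$ and $\mathcal C=\{u\le\eta/2\}$. On $\mathcal U$ the metric is $g^\epsilon$.

At a point with $0<u<\eta$, choose $\xi$ orthogonal to both $z$ and $V(z)$, with $\|\xi\|^2=2-\|z\|^2$. This is possible in dimension three. Then $\dot u=0$ and, by (7), $\ddot u=-4u<0$. Thus through each such point there is a geodesic along which $u$ has a strict local maximum. This proves (R2) on $\partial\mathcal C$, and (R2) is immediate at interior points.

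Let $\varphi$ be upper semicontinuous and g-convex on $\mathcal U$, and let $0<r<\eta$. Then $\varphi$ attains its maximum over $\{u\le r\}$. A convex function on an interval that attains its maximum at an interior point is constant. So the geodesics just constructed show that the maximum is attained in the open ball $\{u<r\}$.

The set of maximizers in this open ball is closed, by semicontinuity. It is also open, because $\varphi$ is constant along all short geodesics through a maximizer. Hence $\varphi$ is constant on $\{u<r\}$. Letting $r\uparrow\eta$ proves (R1). ∎

## Appendix E. Proofs of Statements in Section 5

### E.1 Proof of Lemma 10

Write $\alpha=\alpha(q)$ and $\phi(s)=|s|^q/q$. A vector $w_t\in\mathcal W$ gives the loss $\lambda_t(y+\theta_ts)$, where $\lambda_t=w_{t,1}+w_{t,2}\in[0,\sqrt2]$ and $|\theta_t|\le1$.

*Upper bound.* The learner and the comparator may take $y=\phi(s)$ with $s\in[-1,1]$. We use the standard inequality

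$$\phi(s')\ge\phi(s)+\phi'(s)(s'-s)+c_q|s'-s|^q,\qquad c_q=2^{2-q}/q.$$

Let $\Lambda_t=1+\sum_{j\le t}\lambda_j$. Run projected gradient descent on the losses $\lambda_t(\phi(s)+\theta_ts)$, with steps $\eta_t=\Lambda_t^{\alpha-1}/c_q$. This is an adaptive step size in the manner of Bartlett et al. (2007).

The derivatives are at most $2\lambda_t$ in absolute value. With $d_t=|s_t-s^*|$, the regret against $s^*$ is therefore at most

$$\frac{d_1^2}{2\eta_0}+\sum_{t=1}^T\Big[\Big(\frac1{2\eta_t}-\frac1{2\eta_{t-1}}\Big)d_t^2-c_q\lambda_td_t^q+2\eta_t\lambda_t^2\Big].$$

We have $\eta_t^{-1}-\eta_{t-1}^{-1}\le c_q\lambda_t\Lambda_t^{-\alpha}$. For $q>2$ and $d\ge0$,

$$\Lambda_t^{-\alpha}d^2-d^q\le\Lambda_t^{-\alpha q/(q-2)}=\Lambda_t^{\alpha-1}.$$

For $q=2$ the left side is zero. Hence the regret is at most

$$2c_q+\Big(c_q+\frac{2\sqrt2}{c_q}\Big)\sum_{t=1}^T\lambda_t\Lambda_t^{\alpha-1}\le2c_q+\Big(c_q+\frac{2\sqrt2}{c_q}\Big)\int_1^{1+\sqrt2T}x^{\alpha-1}dx.$$

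This is $\mathcal O(T^\alpha)$ for $q>2$ and $\mathcal O(\log T)$ for $q=2$.

*Lower bound.* Draw $w_t$ independently and uniformly from $\{(1,0),(0,1)\}$. The learner's expected loss is nonnegative. With $r=q/(q-1)\in(1,2]$, the best fixed point has loss

$$\min_{|s|\le1}\big(T\phi(s)+S_Ts\big)=-T^{1-r}|S_T|^r/r.$$

By the inequalities of Jensen and Khinchine,

$$\mathsf L_T(A_q)\ge\frac{2^{-r/2}}r\,T^{1-r/2}\ge\frac14T^\alpha.$$

This settles $q>2$. For $q=2$ it shows that $\mathsf L_T(A_2)>0$. Theorem 9 with the circle as fiber, followed by Theorem 3, then gives $\mathsf L_T(A_2)=\Omega(\log T)$. ∎

### E.2 Proof of Theorem 11

Use construction (3) with the fiber of Appendix D. We show that, for small $\delta$, the set $\mathcal K$ lies in the interior of a simple ball.

*Two convex functions.* Let $\rho(z)=M\big(e^{\Lambda(u(z)-2\eta)}-1\big)$, so that $\Sigma=\{\rho\le0\}$. The boundary of $\Sigma$ is strictly convex, so for large $\Lambda$ the Hessian of $\rho$ is positive definite near $\partial\Sigma$. For large $M$, the set $\{0\le\rho\le3\}$ is a thin collar. We choose $M$ so that the Hessian is positive definite on this collar and, by Lemma 14, $\Sigma'=\{\rho\le3\}$ is tame.

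Choose $R_1>2+\max_Q\|b\|^2$, and set

$$\rho_1=\|b\|^2-R_1,\qquad\rho_2=\rho(z)-2+\frac{\|b\|^2}{R_1+1}.$$

Both functions are negative on $\mathcal K$. Let $h_1\ge0$ be a smooth radial function on $\mathbb R^m$ that vanishes near $Q$ and satisfies

$$\langle\nabla(h_0+h_1)(b),b\rangle>0\qquad\text{whenever }0\le\rho_1\le1.$$

Put $\hat h=1+\delta(h_0+h_1)$. The metric $g_{\hat h}$ agrees with $g_h$ near $\mathcal K$. As $\delta\downarrow0$, it converges smoothly on compact sets to the product metric. For small $\delta>0$, it has three properties.

1. The Hessian of $\rho_1$ is positive definite where $0\le\rho_1\le1$. Indeed, (1) gives $\ddot\rho_1=2\|\dot y\|^2+2J^2\hat h^{-3}\langle\nabla\hat h,y\rangle>0$ there, along every nonconstant geodesic.
2. The Hessian of $\rho_2$ is positive definite on the compact set $\{\rho_1\le1,\ 0\le\rho_2\le1\}$. On this set $0\le\rho\le3$, so the claim holds for the product metric and persists for small $\delta$.
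3. The set $\{\|b\|^2\le R_1+1\}\times\Sigma'$ is tame. This holds for the product metric, whose geodesics and Jacobi fields split, and it persists by Lemma 14.

*A simple ball containing $\mathcal K$.* Let $\vartheta$ be smooth and convex, with $\vartheta=0$ on $(-\infty,0]$, $\vartheta'>0$ on $(0,\infty)$, and $\vartheta(1)=1$. Define

$$\Xi=\vartheta(\rho_1)+\vartheta(\rho_2),\qquad W=\{\Xi\le1\}.$$

Since $\Xi=0$ on $\mathcal K$, we have $\mathcal K\subset\operatorname{int}W$.

Along each ray from the origin of $\mathbb R^{m+3}$, the function $\Xi$ starts at zero, tends to infinity, and has positive derivative wherever it is positive. So $W$ is diffeomorphic to a closed ball.

On $W$ we have $\rho_1,\rho_2\le1$, and hence $\rho\le3$. By property 3, $W$ is tame. On $\partial W$ at least one $\rho_i$ is positive. By properties 1 and 2,

$$\nabla^2\Xi=\sum_{i=1}^2\big(\vartheta'(\rho_i)\nabla^2\rho_i+\vartheta''(\rho_i)\,d\rho_i\otimes d\rho_i\big)$$

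is positive definite there. Thus $W$ is a simple ball.

*Change of ambient manifold.* By Lemma 13, $W$ embeds isometrically in a complete simply connected manifold $\widetilde{\mathcal M}$ of the same dimension, with bounded curvature and no conjugate points.

By Lemma 7, any two points of $\mathcal K$ are joined within $\mathcal K$ by a minimizing geodesic of $\mathcal M$. This curve is also a geodesic of $\widetilde{\mathcal M}$. It is the only one between its endpoints, so it minimizes there too. Hence $\mathcal K$ is g-convex in $\widetilde{\mathcal M}$, with the same distances and geodesic segments as before. The class $\mathcal F(\mathcal K)$ is unchanged, and Theorem 9 gives $\mathsf V_T(\mathcal K)=\mathsf L_T(A)$.

*The rates.* Appending zero coordinates to $A$ does not change $\mathsf L_T(A)$. Parts (i) and (ii) therefore follow from Lemma 10, with $A=A_q\times\{0\}\subset\mathbb R^{n-3}$.

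For (iii) with $n\ge4$, take $A=\{0\}$. For $n=3$, apply Lemma 13 to $\mathcal K=\Sigma$. By (R1), every loss is constant on the open set $\mathcal U$. So $z_0$ is a common minimizer, and the minimax regret is zero. ∎

### E.3 Proof of Theorem 12

Use (3) with $m=n-1$ and the unit circle as fiber. Take $A=\{0\}$ or $A=A_q\times\{0\}$. Lemma 7, Theorem 9 and Lemma 10 give total convexity and the desired rate for every $\delta\in(0,1]$.

Since $h\le2$, we have $D\le\operatorname{diam}Q+2\pi$. The derivatives of $h_0$ are bounded, so $g_h$ converges to the flat metric uniformly in $C^2$ as $\delta\downarrow0$. Its sectional curvatures therefore tend to zero uniformly, and the curvature bound holds for small $\delta$. ∎
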